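# Sharp Rates and Cluster Limits for Segmented Regression Models with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation in an identified segmented regression model whose regimes are cut out by any fixed number of unknown hyperplanes. The observations are stationary and the jumps across the hyperplanes do not shrink. Let $\rho(n)$ be the maximal correlation between past and future at lag $n$, let $\alpha(r)\in[0,1]$ solve $\Gamma((1+\alpha)/2)^2/\Gamma(\alpha)=r$, and put $\Psi(T)=\sum_{n\le T}\alpha(\rho(n))/n$. Suppose that $\rho(n)<1$ for some $n$ and that the errors are independent and sub-Gaussian given the covariates. Under marginal regularity conditions, the boundary error is then $O_p(T^{-1}e^{(1+\eta)\Psi(T)})$ for every $\eta>0$, and the regression coefficients are asymptotically normal. For slowly varying bounds on $\rho(n)$ that make the series diverge, a lower bound over all estimators shows that $1+\eta$ cannot be replaced by $1-\eta$. When the series converges, we obtain the joint limit distribution for general errors, under little more than second moments, a local convergence condition and the absence of ties. Observations near the boundaries may cluster in time. This extends the theorem of Yan and Chen for two hyperplanes and geometric mixing, and shows that the asymptotic independence of their two boundary estimators needs an additional condition.

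## 1. Introduction

A segmented regression fits a separate linear model on each of a few regions of the covariate space and estimates the regions from the data. When the regression surface jumps between regions, a boundary is located by the few observations closest to it. With $T$ independent observations these lie at distance of order $1/T$. In a time series, both their distance and their joint law depend on how the series returns to the boundary.

The theory began with a scalar splitting variable. Chan [3] found the rate $1/T$ and a compound Poisson limit for threshold autoregressions, and Hansen [9] treated shrinking jumps. Li and Ling [16] allowed several thresholds, and Zhang, Li and Tong [22] several threshold variables. Both obtained asymptotically independent threshold estimators. Recent work covers step regression functions [8] and nearly integrated threshold variables [4]. A single unknown hyperplane was studied by Lee, Liao, Seo and Shin [15] for shrinking jumps, and by Yu and Fan [21] and Kang et al. [14] for fixed jumps and independent data.

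The closest work is that of Yan and Chen [20], who consider two hyperplanes, fixed jumps and dependent data. Their Theorem 3.3 gives a normal limit for the regression coefficients and a compound Poisson limit for the boundaries, and asserts that all these estimators are asymptotically independent. It assumes geometric $\rho$-mixing, martingale difference errors, eighth moments near the boundaries, compactly supported splitting variables apart from the first, and conditions that prevent visits to a boundary from clustering. More than two hyperplanes are left for further study.

We improve this theorem in two ways, for any fixed number of hyperplanes.

First, we determine how much accuracy temporal dependence can cost. For errors that are independent and sub-Gaussian given the covariates, it suffices that $\rho(n)<1$ at one lag. If $\rho(n)\le r<1$ for large $n$, the boundary error is at most $T^{-1+\alpha+o(1)}$, where
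$$\Gamma\Big(\frac{1+\alpha}2\Big)^2\Big/\,\Gamma(\alpha)=r .$$
If $\rho(n)\le c/\log n$, it is at most $T^{-1}(\log T)^{c/\pi+o(1)}$. Both are cases of one formula (Theorem 3.2), and neither exponent can be lowered (Theorem 3.3). The regression coefficients keep their usual normal limit throughout.

Second, we derive the joint limit distribution when $\sum_j\rho(2^j)<\infty$ (Theorem 3.4). The errors need not be martingale differences, little more than second moments are required, the splitting variables may be unbounded, and visits to the boundaries may cluster. We assume that the local configurations of such visits converge and produce no ties. Without clustering we recover the limit of [20] (Corollary 3.1). Example 3.1 shows that the conditions of [20] permit a kind of clustering under which the two boundary estimators stay dependent.

Several tools are borrowed. The centroid of the solution set is the estimator used in [20, 21], and a related midpoint appears in [14]. Poisson cluster limits for rare events are classical [6, 11], as is their asymptotic independence from sums [10]. Poisson systems of null recurrent renewal sets, which give our lower bound, come from the theory of stable processes with long memory [18, 19]. The main new ingredient is a sharp bound on waiting times in terms of maximal correlations (Lemma B.1).

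Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplement that follows.

## 2. Model setup

We write $\mathbf 1(\cdot)$ for an indicator and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. The time index is dropped when only the stationary law matters.

Let $W_t=(Y_t,X_t,Z_{1,t},\dots,Z_{L,t})$, $t\in\mathbb Z$, be strictly stationary and observed for $1\le t\le T$. Here $X_t\in\mathbb R^p$ and $Z_{i,t}\in\mathbb R^{d_i}$ with $d_i\ge2$, and $Z_t$ collects the $Z_{i,t}$. A known map $\kappa:\{0,1\}^L\to\{1,\dots,K\}$ gives observation $t$ the label
$$k_t(\gamma)=\kappa\big(\mathbf 1(Z_{1,t}^\top\gamma_1>0),\dots,\mathbf 1(Z_{L,t}^\top\gamma_L>0)\big).$$
With $\theta=(\gamma,\beta)$ and $\beta=(\beta_1,\dots,\beta_K)$, the model is
$$Y_t=\mu_t(\theta_0)+\varepsilon_t,\qquad \mu_t(\theta)=X_t^\top\beta_{k_t(\gamma)},\qquad E(\varepsilon_t\mid X_t,Z_t)=0. \tag{2.1}$$
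The first coordinate of each $\gamma_i$ is fixed at $1$. We identify $\gamma$ with its $d=\sum_i(d_i-1)$ free coordinates.

Let $U_{i,t}$ be $Z_{i,t}$ without its first coordinate, and put
$$q_{i,t}=Z_{i,t}^\top\gamma_{i0},\qquad a_{i,t}=\frac{q_{i,t}}{\|U_{i,t}\|},\qquad u_{i,t}=\frac{U_{i,t}}{\|U_{i,t}\|},\qquad \tau_t=\min_i|a_{i,t}|.$$
If $U_{i,t}=0$, then $a_{i,t}=\pm\infty$ according to the sign of $q_{i,t}$, and $u_{i,t}$ is a fixed unit vector. At $\gamma=\gamma_0+v/T$, the sign of $Z_{i,t}^\top\gamma_i$ is that of $Ta_{i,t}+u_{i,t}^\top v_i$. Hence
$$k_t(\gamma_0+v/T)\ne k_t(\gamma_0)\quad\text{only if}\quad T\tau_t\le\|v\|. \tag{2.2}$$

**Remark 2.1.** The four-regime model of [20] has $L=2$ and $\kappa$ one-to-one. Other choices give polyhedral subgroups and trees of known shape with oblique splits. If permuting hyperplanes leaves the model unchanged, the parameter space is taken to contain only one version of $\theta_0$.

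## 3. Estimation and asymptotic properties

A least squares estimator (LSE) $\hat\theta=(\hat\gamma,\hat\beta)$ minimizes
$$S_T(\theta)=\sum_{t=1}^T\{Y_t-\mu_t(\theta)\}^2$$
over a product $\Theta=\Theta_\gamma\times\Theta_\beta$ of compact sets. Let $\hat{\mathcal G}$ be the set of all such $\hat\gamma$, and let $\hat\gamma^c$ be its centroid, defined arbitrarily if the set has no volume. Statements about $\hat\theta$ hold uniformly over all minimizers.

Let $\rho(n)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over square integrable functions $f$ of $(W_t)_{t\le0}$ and $g$ of $(W_t)_{t\ge n}$.

### 3.1. Identification and consistency

**Assumption 1** (identification).

(i) $E\{\|X\|^2(1+\varepsilon^2)\}<\infty$.

(ii) $P(Z_i^\top\gamma_i=0)=0$ for all $i$ and all $\gamma\in\Theta_\gamma$.

(iii) $\theta_0$ is interior to $\Theta$, and $E\{\mu(\theta)-\mu(\theta_0)\}^2>0$ for $\theta\ne\theta_0$.

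The inequality in (iii) is the identification property in Proposition 3.1 of [20]. Part (iii) implies that each $B_k=E\{XX^\top\mathbf 1(k(\gamma_0)=k)\}$ is invertible.

**Proposition 3.1.** *If Assumption 1 holds and $\rho(n)<1$ for some $n$, then $\hat\theta\to\theta_0$ almost surely.*

### 3.2. Convergence rates

Put $G=1+\|X\|^2+\|X\||\varepsilon|$.

**Assumption 2** (behaviour near the boundaries). There are $\delta>0$ and a nonincreasing integrable function $H:[0,\infty)\to[0,\infty)$ such that, for $\gamma,\gamma'$ within $\delta$ of $\gamma_0$ and $0<\epsilon\le\delta$:

(i) $P(Z_i^\top\gamma_i\le0<Z_i^\top\gamma_i')\le C\|\gamma_i-\gamma_i'\|$ for each $i$;

(ii) $P(\tau\le\epsilon,\ G>x)\le\epsilon H(x)$ for all $x\ge0$;

(iii) $E\{\mu(\gamma,\beta_0)-\mu(\theta_0)\}^2\ge c\|\gamma-\gamma_0\|$.

These conditions involve only the law of one observation. Part (i) is Assumption 3(ii) of [20]. Part (iii) states in integrated form that the surface jumps, which is the role of their Assumption 4(i)–(ii). Part (ii) replaces their eighth moments.

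Suppose that $q_i$ has a conditional density $f_i(q\mid U_i)$ and that, for some $\iota>0$,
$$f_i(q\mid U_i)\,E(G^{1+\iota}\mid q_i=q,U_i)\le h_i(U_i)\quad\text{for }|q|\le\delta\|U_i\|,$$
where $E\{\|U_i\|h_i(U_i)\}<\infty$. Integrating over $q$ then gives (i) and (ii), with $H(x)=C\min(1,x^{-1-\iota})$.

Let $\Xi_T$ be the vector with blocks
$$B_k^{-1}T^{-1/2}\sum_{t=1}^TX_t\varepsilon_t\mathbf 1(k_t(\gamma_0)=k),\qquad k=1,\dots,K.$$

**Theorem 3.1.** *Under Assumptions 1–2 and*
$$\sum_{j\ge0}\rho(2^j)<\infty, \tag{3.1}$$
*we have $\|\hat\gamma-\gamma_0\|=O_p(1/T)$ and $\sqrt T(\hat\beta-\beta_0)=\Xi_T+o_p(1)$.*

To go beyond (3.1), define $\varrho(0)=0$ and
$$\varrho(\alpha)=\frac{\Gamma((1+\alpha)/2)^2}{\Gamma(\alpha)}=\alpha\int_0^1\{z(1-z)\}^{-(1-\alpha)/2}\,dz,\qquad 0<\alpha\le1. \tag{3.2}$$
Since $\Gamma'/\Gamma$ is increasing, $\varrho$ is an increasing bijection of $[0,1]$. Denote its inverse by $\alpha(r)$. Then $\alpha(r)\sim r/\pi$ as $r\to0$.

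From now on $(r_n)$ is a nonincreasing sequence in $[0,1]$ with limit $r_\infty<1$, and
$$\Psi(T)=\sum_{n=1}^T\frac{\alpha(r_n)}n .$$
For $r_n=\rho(n)$, the function $\Psi$ is bounded exactly when (3.1) holds.

**Assumption 3** (exogenous errors). Given $(X_s,Z_s)_{s\in\mathbb Z}$, the errors are independent and their moment generating functions are at most $e^{\sigma^2\lambda^2/2}$, $\lambda\in\mathbb R$, for a constant $\sigma$.

**Theorem 3.2** (Upper bound). *Suppose that Assumptions 1–3 hold and that $\rho(n)\le r_n$ for all large $n$.*

(i) *For every $\eta>0$,*
$$\|\hat\gamma-\gamma_0\|=O_p\big(T^{-1}e^{(1+\eta)\Psi(T)}\big).$$

(ii) *The vectors $\sqrt T(\hat\beta_k-\beta_{k0})$ converge jointly to independent $N(0,\Sigma_k)$ vectors, where*
$$\Sigma_k=B_k^{-1}E\{XX^\top\varepsilon^2\mathbf 1(k(\gamma_0)=k)\}B_k^{-1}.$$

The bound is sharp already in the simplest case of (2.1),
$$Y_t=\mathbf 1(V_t+g>0)+\varepsilon_t,\qquad g\in[-1,1], \tag{3.3}$$
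where the $\varepsilon_t$ are i.i.d. standard normal and independent of $(V_t)$. If $V_t$ has the standard Laplace law and $|g|\le1/2$, this model satisfies Assumptions 1–3.

**Theorem 3.3** (Lower bound). *Let $(r_n)$ be positive and slowly varying with $\Psi(T)\to\infty$; this holds whenever $r_\infty>0$. Fix $\eta\in(0,1)$ and put $\epsilon_T=T^{-1}e^{(1-\eta)\Psi(T)}$. There is a stationary sequence $(V_t)$ with standard Laplace marginals such that (3.3) has $\rho(n)\le r_n$ for all large $n$, and*
$$\liminf_{T\to\infty}\ \inf_{\tilde g}\ \max_{g\in\{0,2\epsilon_T\}}P_g(|\tilde g-g|\ge\epsilon_T)\ge\frac12,$$
*where the infimum is over all estimators. Moreover, when $g=0$, some LSE has error at least $\epsilon_T$ with probability tending to one.*

**Remark 3.1.** The choice $r_n=r$ gives $\Psi(T)\sim\alpha(r)\log T$, and $r_n\sim c/\log n$ gives $\Psi(T)\sim(c/\pi)\log\log T$. These are the two rates in the introduction. Once $r$ exceeds $\varrho(1/2)\approx0.847$, the boundaries can converge more slowly than the regression coefficients, although Theorem 3.2(ii) still holds.

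### 3.3. Asymptotic distributions

We now return to (3.1) and drop Assumption 3. Ibragimov's theorem [12] states that for a centered, square integrable stationary sequence satisfying (3.1), the partial sums divided by $\sqrt T$ have a limiting variance and converge to the corresponding, possibly degenerate, normal law. Thus $\Xi_T\to_dN(0,\Sigma)$ with $\Sigma=\lim\mathrm{Var}(\Xi_T)$. For martingale difference errors, $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)$.

The loss from giving observation $t$ the label $k$ is $\xi_{k,t}=(Y_t-X_t^\top\beta_{k0})^2-\varepsilon_t^2$. We record the observation as the point
$$\zeta_{T,t}=\big((Ta_{i,t})_i,\ (u_{i,t})_i,\ (\xi_{k,t})_k\big),$$
whose first $L$ coordinates lie in $[-\infty,\infty]$. For a point $\zeta=(a,u,\xi)$, put
$$\tau(\zeta)=\min_i|a_i|,\qquad k(\zeta,v)=\kappa\big((\mathbf 1(a_i+u_i^\top v_i>0))_i\big).$$
If $a_i$ is finite, we call $\{v_i:a_i+u_i^\top v_i=0\}$ the $i$th hyperplane of $\zeta$. Finite point measures $\omega$ carry the weak topology, and $|\omega|$ is the number of points.

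**Assumption 4** (local convergence). For all positive integers $m,R$, the finite measures
$$\Pi_{T,m,R}=T\,P\Big(T\tau_0\le R,\ \sum_{|t|\le m}\mathbf 1(T\tau_t\le R)\,\delta_{\zeta_{T,t}}\in\cdot\Big)$$
converge weakly as $T\to\infty$ to a measure $\Pi_{m,R}$.

By Assumption 2(ii) these measures are bounded and tight. Every subsequence therefore has a further subsequence along which Assumption 4 holds, and the assumption only makes the limit unique.

Lemma C.1 shows that $\Pi_{m,R}$ has a limit $\Pi_R$ in total variation as $m\to\infty$. Take a Poisson process of clusters $\omega$ with intensity $|\omega|^{-1}\Pi_R(d\omega)$, and let $N^R$ be their sum. The lemma also gives a point process $N$ on $\{\tau<\infty\}$ that agrees in law with $N^R$ on $\{\tau<R\}$ for every $R$. Define
$$D(v)=\sum_{\zeta\in N}\xi_{k(\zeta,v)},\qquad \mathcal G_D=\operatorname*{arg\,min}_{v\in\mathbb R^d}D(v). \tag{3.4}$$
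Only the finitely many points with $\tau(\zeta)\le\|v\|$ contribute to $D(v)$.

**Assumption 5** (no ties).

(i) For all $i$, $R$ and $t\ne0$,
$$\lim_{\eta\to0}\limsup_{T\to\infty}T\,P\big(T|a_{i,0}|\le R,\ 0<T|a_{i,t}-a_{i,0}|+\|u_{i,t}-u_{i,0}\|\le\eta\big)=0.$$

(ii) Almost surely, for each $i$, any hyperplanes given by distinct pairs $(a_i,u_i)$ of $N$ that have a common point have linearly independent normals.

(iii) Almost surely, $D(v)\ne D(v')$ whenever $v$ and $v'$ label some point of $N$ differently.

Part (i) allows a splitting variable to repeat its value exactly. Together with (ii), it excludes cells of the parameter space that exist in the sample and vanish in the limit. Part (iii) corresponds to the continuity of the losses assumed in [20].

**Theorem 3.4** (Asymptotic distribution). *Suppose that (3.1) and Assumptions 1, 2, 4 and 5 hold. Then $\mathcal G_D$ is almost surely bounded with nonempty interior. If $v^c$ is its centroid, then*
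$$\big(\sqrt T(\hat\beta-\beta_0),\ T(\hat\gamma^c-\gamma_0)\big)\to_d(\Xi,v^c),$$
*where $\Xi\sim N(0,\Sigma)$ is independent of $D$. Jointly with this, the closure of $T(\hat{\mathcal G}-\gamma_0)$ converges in distribution to the closure of $\mathcal G_D$ in the Hausdorff metric.*

The form of the limit depends on which triples $(i,j,t)$ satisfy
$$P(|a_{i,0}|\le\epsilon,\ |a_{j,t}|\le\epsilon)=o(\epsilon)\quad\text{as }\epsilon\to0. \tag{3.5}$$
No uniformity in $t$ is required below.

**Corollary 3.1.** (i) *In Theorem 3.4, suppose that (3.5) holds for all $i\ne j$ and all $t\in\mathbb Z$. Then $D(v)=\sum_iD_i(v_i)$ with independent $D_i$, and the $L$ boundary estimators are asymptotically independent.*

(ii) *Suppose that (3.1) and Assumptions 1–2 hold, and that (3.5) holds whenever $i\ne j$ or $t\ne0$. Suppose also that, for each $i$:*

- *$E\|U_i\|<\infty$, and $q_i$ has a uniformly bounded conditional density $f_i(\cdot\mid U_i)$ that is continuous at $0$;*
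- *reversing the $i$th sign changes the label, and the law of the resulting loss given $(q_i,U_i)=(q,U)$ has atomless weak limits $F_i^\pm(\cdot\mid U)$ as $q\to0\pm$.*

*Then the conclusions of Theorem 3.4 and of part (i) hold, with*
$$D_i(v_i)=\sum_\ell\xi_\ell\,\mathbf 1\{\mathbf 1(q_\ell+U_\ell^\top v_i>0)\ne\mathbf 1(q_\ell>0)\}.$$
*Here $(q_\ell,U_\ell,\xi_\ell)$ is a Poisson process with intensity $f_i(0\mid U)\,dq\,P(U_i\in dU)\,F_i^{\operatorname{sign}q}(d\xi\mid U)$.*

For $L=2$, part (ii) gives the compound Poisson limit of [20]. Their Assumptions 4(iii) and 5(i) address (3.5) for $i\ne j$, $t=0$ and for $i=j$, $t\ne0$. The remaining case matters when one splitting variable is a lag of another.

**Example 3.1.** Let $V_t$ be i.i.d. uniform on $(-1,1)$ and independent of i.i.d. standard normal errors. In the four-regime model take
$$X_t=1,\quad \beta_{k0}=k,\quad Z_{1,t}=(V_t,1)^\top,\quad Z_{2,t}=(2V_{t-1},1)^\top,\quad \gamma_{10}=\gamma_{20}=(1,0)^\top,$$
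with $\Theta_\gamma=[-1/2,1/2]^2$. The data are 1-dependent. Each sequence $(q_{i,t})_t$ is i.i.d., and $Z_{1,t}$ and $Z_{2,t}$ are independent with different laws. So Assumptions 1–5 of [20] hold, their density condition being read, as it must be, for the nonzero values of the loss.

A value $V_t=x/T$ produces a visit to the first boundary at time $t$ and to the second at time $t+1$. The first loss is determined by the sign of $x$ and by $(V_{t-1},\varepsilon_t)$, and the second by the sign of $x$ and by $(V_{t+1},\varepsilon_{t+1})$. Thus Theorem 3.4 applies with $D=D_1+D_2$, where $D_1$ jumps at the points $-x_\ell$ and $D_2$ at the points $-2x_\ell$, for a single Poisson process $(x_\ell)$ of rate $1/2$.

Moving away from zero, the values of $D_1$ and $D_2$ form four independent random walks with atomless steps of positive mean. With positive probability all four stay positive, and then $v_2^c=2v_1^c$. Since $v_1^c$ is the midpoint of two Poisson points, it has no atoms, so independence would give this event probability zero. The independence asserted in Theorem 3.3(ii) of [20] therefore fails here.

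## 4. Discussion

Under (3.1), dependence leaves the rate $1/T$ intact but can change the limit law through clusters. Resampling single observations independently, as in the smoothed bootstrap of [20], discards these clusters. Beyond (3.1), dependence can change the rate itself, and $\Psi$ measures the worst loss.

Some questions remain open. We have no limit law for the boundaries when $\Psi$ is unbounded. The upper bound in that range uses Assumption 3, which excludes lagged responses as covariates, and we do not know the exponent without it. Finally, $L$ is fixed and $\kappa$ is known, so overfitted models are not covered.

## Supplement: proofs

### A. Consistency and auxiliary bounds

**Proof of Proposition 3.1.** Up to null sets, an invariant event belongs both to the past and to the future at every lag. So $\rho(n)<1$ implies ergodicity.

The function $\{Y-\mu(\theta)\}^2-\varepsilon^2$ is bounded in modulus by $CG$ and is almost surely continuous at each fixed $\theta$. Cover $\Theta$ by finitely many balls on which its expected oscillation is small, and apply the ergodic theorem on each. This gives, almost surely and uniformly on $\Theta$,
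$$T^{-1}\{S_T(\theta)-S_T(\theta_0)\}\to E\{\mu(\theta)-\mu(\theta_0)\}^2. \tag{A.1}$$
The limit is continuous and vanishes only at $\theta_0$. ∎

Decrease $\delta$ so that the $\delta$-ball about $\gamma_0$ lies in $\Theta_\gamma$. Put $\hat v=T(\hat\gamma-\gamma_0)$ and
$$D_T(v)=S_T(\gamma_0+v/T,\beta_0)-S_T(\theta_0),\qquad G_T(s)=\sum_{t=1}^TG_t\mathbf 1(T\tau_t\le s).$$
Assumption 2 gives $EG_T(s)\le Cs$ for $s\le\delta T$. Together with $E(\varepsilon\mid X,Z)=0$, it gives $ED_T(v)\ge c\|v\|$ for $\|v\|\le\delta T$. Expanding the squares and using (2.2),
$$|S_T(\gamma_0+v/T,\beta)-S_T(\gamma_0,\beta)-D_T(v)|\le C\|\beta-\beta_0\|\,G_T(\|v\|). \tag{A.2}$$

For a cube $Q\subset\{\|v\|\le\delta T\}$, let $E_Q$ be the event that some indicator $\mathbf 1(Ta_i+u_i^\top v_i>0)$ is not constant on $Q$. It then differs at two vertices, so Assumption 2(i) gives
$$TP(E_Q)\le C\,\mathrm{side}(Q). \tag{A.3}$$
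The $j$th shell is $\{2^{j-1}\le\|v\|\le2^j\}$. Shell indices are always restricted to $2^{j+1}\le\delta T$.

**Lemma A.1.** *Under Assumption 2, for each $\eta>0$ the $j$th shell can be covered by at most $C_\eta$ cubes $Q\subset\{\|v\|\le2^{j+1}\}$, each containing a point $v_Q$ of the shell, such that $TE(G\mathbf 1_{E_Q})\le\eta2^j$.*

*Proof.* Take the cubes of a grid of side $h2^j$ that meet the shell, with $h$ small. Since $E_Q\subset\{T\tau\le2^{j+1}\}$,
$$TE(G\mathbf 1_{E_Q})\le2^j\int_0^\infty\min\{Ch,2H(x)\}\,dx .$$
The integral tends to zero with $h$. ∎

The first bound in the next lemma is classical [12, 17].

**Lemma A.2.** *Under (3.1), $\mathrm{Var}\{\sum_{t=1}^ng(W_t)\}\le Cn\,\mathrm{Var}\,g(W)$ for every square integrable $g$. For events $A_t=\{W_t\in A\}$ of probability $\epsilon$ and for $m\ge1$,*
$$\sum_{t=m+1}^nP(A_0\cap A_t)\le C\epsilon(\bar\rho_m+n\epsilon),\qquad \bar\rho_m=\sum_{j\ge0:\,2^j>m/4}\rho(2^j). \tag{A.4}$$

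*Proof.* Let $g$ be standardized, and let $s_j$ be the largest $L^2$ norm of a sum of at most $2^j$ consecutive terms. Split a sum in two and shift the second part by $l=2^{\lfloor j/3\rfloor}$. This gives $s_{j+1}\le\{2+2\rho(l)\}^{1/2}s_j+2l$. Hence $2^{-j/2}s_j$ is bounded.

For $l$ a power of two, let $N'$ and $N''$ count the occurrences of $A_t$ in $(-l,0]$ and $[l,4l)$. By stationarity and the variance bound,
$$l\sum_{2l\le t<4l}P(A_0\cap A_t)\le E(N'N'')\le3l^2\epsilon^2+C\rho(l)\,l\epsilon .$$
Divide by $l$ and sum over $m/4<l\le n/2$. ∎

### B. Convergence rates

**Proof of Theorem 3.1.** Let $g_j$ be functions of $W$ with $|g_j|\le G\mathbf 1(T\tau\le2^{j+1})$. We claim that for every $\eta>0$, uniformly in $T$ and in the $g_j$,
$$\sum_{j\ge J}P\Big(\Big|\sum_{t=1}^T\{g_j(W_t)-Eg_j\}\Big|>\eta2^j\Big)\to0\quad\text{as }J\to\infty. \tag{B.1}$$
As in Etemadi's proof of the strong law [7], replace $g_j$ by $g_j\mathbf 1(G\le2^j)$. The sum changes with probability at most $2^{j+1}H(2^j)$. Its mean changes by at most $2^{j+1}\{2^jH(2^j)+\int_{2^j}^\infty H\}=o(2^j)$. By Lemma A.2 and Chebyshev's inequality, the truncated sum deviates from its mean by $\eta2^{j-1}$ with probability at most
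$$C\eta^{-2}2^{-j}\int_0^{2^j}xH(x)\,dx .$$
Both probability bounds are summable in $j$, because $H$ is nonincreasing and integrable. This proves (B.1).

For $v$ in a cube $Q$ of Lemma A.1, $|D_T(v)-D_T(v_Q)|$ is at most $C$ times the sample sum of $G\mathbf 1_{E_Q}$. Apply (B.1) to that sum, to $D_T(v_Q)$ and to $G_T(2^j)$, with $\eta$ small. We obtain $c,C$ such that
$$D_T(v)\ge c\|v\|\ \text{ and }\ G_T(\|v\|)\le C\|v\|\quad\text{for all }M\le\|v\|\le\delta T/4, \tag{B.2}$$
with probability tending to one as $M\to\infty$, uniformly in $T$.

Now $S_T(\hat\gamma,\hat\beta)\le S_T(\gamma_0,\hat\beta)$. By (A.2) and (B.2), this is impossible if $M\le\|\hat v\|\le\delta T/4$ and $\hat\beta$ is close to $\beta_0$. Proposition 3.1 therefore gives $\hat v=O_p(1)$.

With probability tending to one, $\hat\beta$ is interior and solves the normal equations. If $\|\hat v\|\le M$, their matrices and right sides differ from those under the true labels by at most $CG_T(M)=O_p(1)$. The ergodic theorem and $\Xi_T=O_p(1)$ give the expansion of $\hat\beta$. ∎

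For a set $\mathcal S\subset\mathbb Z$, define the forward and backward waiting times
$$\ell_t^+=\min\{k\ge1:t+k-1\in\mathcal S\},\qquad \ell_t^-=\min\{k\ge1:t-k+1\in\mathcal S\}.$$

**Lemma B.1** (Waiting times). *Suppose that $\rho(n)\le r_n$ for all large $n$, and fix $\eta>0$. There are $C,b>0$ such that, for every set $A$ with $\epsilon=P(W\in A)>0$ and every $T$,*
$$P(W_t\notin A\text{ for }1\le t\le T)\le C\big\{\epsilon Te^{-(1+\eta)\Psi(T)}\big\}^{-b}.$$

*Proof.* Raising finitely many $r_n$ to $1$ changes $\Psi$ by a bounded amount. So we may assume $\rho(n)\le r_n$ for all $n$.

*Step 1: two inequalities.* Take $\mathcal S=\{t:W_t\in A\}$, and put $F(k)=P(\ell_1^+=k)$ and $w(n)=P(\ell_1^+\le n)$. All the $\ell_t^\pm$ have this same law, and $F(1)=\epsilon$. By stationarity,
$$\nu(k):=F(k)-F(k+1)=P(0\text{ and }k\text{ are consecutive points of }\mathcal S).$$
In particular $F$ is nonincreasing and $F(i)=\sum_{k\ge i}\nu(k)$.

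Bounding the correlation of the events that $\mathcal S$ misses $[1,l]$ and that it misses $[2l+1,3l]$ gives
$$w(3l)-w(l)\ge(1-r_l)\,w(l)\{1-w(l)\}. \tag{B.3}$$

Next, $P(\ell_0^-=i,\ \ell_n^+=j)\ge\nu(i+j+n-2)$. Let $f\ge0$ be bounded with $f(\infty)=0$, and write $Ef$ for $Ef(\ell_1^+)$. Bounding the correlation of $f(\ell_0^-)$ and $f(\ell_n^+)$ gives
$$\sum_k\nu(k)\sum_{\substack{i,j\ge1\\ i+j=k-n+2}}f(i)f(j)\le(Ef)^2+r_nEf^2. \tag{B.4}$$

Steps 2 and 3 produce $c_*,C_*>0$, not depending on $A$, such that
$$w(T)\le c_*\quad\Longrightarrow\quad\epsilon Te^{-(1+\eta)\Psi(T)}\le C_*. \tag{B.5}$$

*Step 2: the case $r_\infty>0$.* Choose $\alpha<1$ with $\alpha(r_\infty)<\alpha\le(1+\eta)\alpha(r_\infty)$, and then $n$ with $r_n<\varrho(\alpha)$. Put $s=(1-\alpha)/2$ and $c_1=\{\varrho(\alpha)-r_n\}/4$. Let $f(x)=(1+x/m)^{-s}$, where $m=3^hn$ and $h$ is chosen below. For every $y>0$,
$$\int_0^yf(x)f(y-x)\,dx\ge\varrho(\alpha)\int_0^yf(x)^2\,dx. \tag{B.6}$$
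To see this, substitute $x+m=(y+2m)z$. The ratio of the two integrals becomes the ratio of the integrals of $\{z(1-z)\}^{-s}$ and $\{z^{-2s}+(1-z)^{-2s}\}/2$ over an interval centered at $1/2$. The quotient of these integrands is $1/\cosh(s\log\frac z{1-z})$, which decreases away from $1/2$. So the ratio is smallest for the whole interval $(0,1)$, where it equals $\varrho(\alpha)$ by (3.2).

On a unit interval $f$ varies by a factor of at most $(1+1/m)^s$, and $f\le1$. By (B.6) with $y=k-n+1$, the inner sum in (B.4) is therefore at least
$$\varrho'\Big\{\sum_{i\le k}f(i)^2-\min(k,n)\Big\},\qquad \varrho'=\frac m{m+1}\varrho(\alpha).$$
For $k<n$ this bound is trivial. Summing against $\nu$ yields
$$(\varrho'-r_n)Ef^2\le(Ef)^2+w(n).$$
Fix $h$ so large that $\varrho'-r_n\ge2c_1$ and $2\{1+(1-r_n)/2\}^{-h}\le c_1$.

Suppose first that $w(m)\le1/2$. We have $Ef^2\ge w(m)/2\ge\epsilon/2$, and $h$ applications of (B.3) give $w(n)\le c_1Ef^2$. Hence $(Ef)^2\ge c_1Ef^2\ge c_1\epsilon/2$. By the Paley–Zygmund inequality, $f(\ell_1^+)\ge Ef/2$ with probability at least $c_1/4$. On that event $\ell_1^+\le C\epsilon^{-1/(1-\alpha)}$.

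If instead $w(m)>1/2$, then $\ell_1^+\le m$ with probability above $1/2$. In both cases $w(T)\le c_1/8$ implies $\epsilon T^{1-\alpha}\le C$. This gives (B.5), because $(1+\eta)\Psi(T)\ge\alpha\log T$.

*Step 3: the case $r_\infty=0$.* Fix a small $\iota>0$ and an integer $h\ge1/\iota$. Since $\int_0^1\{z(1-z)\}^{-1/2}dz=\pi$, there is an integer $\lambda\ge3$ such that
$$\sum_{\substack{i,j>n\\ i+j=k-n+2}}(ij)^{-1/2}\ge(1-\iota)\pi\quad\text{whenever }k\ge\lambda n .$$
Apply (B.4) to $f(i)=i^{-1/2}\mathbf 1(n<i\le\lambda^{h+1}n)$. Here $Ef^2\le F(n)(h+1)\log\lambda$ and $(Ef)^2\le w(\lambda^{h+1}n)Ef^2$. Thus
$$F(\lambda n)-F(\lambda^{h+1}n)\le\frac{(h+1)\log\lambda}{(1-\iota)\pi}\{r_n+w(\lambda^{h+1}n)\}F(n). \tag{B.7}$$

Take $c_*\le1/4$ small, choose $n_*$ with $r_{n_*}\le c_*$, and suppose that $w(T)\le c_*$. For $n_*\le l\le T$, (B.3) gives
$$2lF(l)\ge w(3l)-w(l)\ge w(l)/2. \tag{B.8}$$
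Let $n\ge n_*$ and $\lambda^{h+1}n\le T$. Since $w(\lambda n)\ge nF(n)$, (B.8) gives $F(n)\le4\lambda F(\lambda n)$. If $c_*$ is small enough, (B.7) then shows that
$$F(\lambda^{h+1}n)\ge(1-\iota)F(\lambda n).$$
When $n/\lambda$ is also an integer at least $n_*$, the same bound at $n/\lambda$ gives $F(n)\le F(\lambda n)/(1-\iota)$. Insert this in (B.7) and use $-\log(1-x)\le x/(1-\iota)$ for $0\le x\le\iota$. We get
$$\log\frac{F(\lambda n)}{F(\lambda^{h+1}n)}\le\frac{(1+\iota)\,h\log\lambda}{(1-\iota)^3\pi}\{r_n+w(\lambda^{h+1}n)\}.$$

Sum this over those $n_j=n_*\lambda^{1+hj}$, $j\ge0$, for which $\lambda^{h+1}n_j\le T$. If there are none, $T$ is bounded and (B.5) is trivial. Otherwise the left side telescopes. The $w$ terms grow geometrically by (B.8), so their sum is bounded. By monotonicity,
$$h\log\lambda\sum_jr_{n_j}\le C+\sum_{n\le T}\frac{r_n}n .$$
Also $F(\lambda n_0)\ge c\epsilon$ by (B.8). As $\alpha(r)\sim r/\pi$, for $\iota$ small we obtain $F(T')\ge c\epsilon e^{-(1+\eta)\Psi(T)}$ at some $T'\ge\lambda^{-h}T$. Now (B.5) follows from $T'F(T')\le1$.

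*Step 4: the tail.* Let $y=\epsilon Te^{-(1+\eta)\Psi(T)}\le T$. We may assume that $y$ is large. Fix $n_*$ with $r_{n_*}<1$, and put $T_0=\max(n_*,\lceil2C_*T/y\rceil)$. Then $T/T_0\ge cy\ge1$, and $w(T_0)>c_*$ by (B.5). By (B.3), each tripling of $l\ge T_0$ multiplies $1-w(l)$ by at most $1-(1-r_{n_*})c_*$. Hence $1-w(T)\le C(T/T_0)^{-b}\le Cy^{-b}$. ∎

**Proof of Theorem 3.2.** Let $\hat\Delta\in\mathbb R^T$ have entries $\mu_t(\hat\theta)-\mu_t(\theta_0)$. We bound $\|\hat\Delta\|^2$ from both sides when $\hat v$ lies in the $j$th shell.

*Upper bound.* By Markov's inequality, at most $4^j$ observations have $T\tau_t\le2^j$, except with probability $C2^{-j}$. By (2.2) and the usual count of sign patterns of affine functions, the points $\|v\|\le2^j$ then produce at most $C4^{jd}$ labelings of the sample.

For each labeling, the vectors $(\mu_t(\theta)-\mu_t(\theta_0))_t$ lie in a subspace of dimension at most $Kp+1$ determined by the covariates. Since $S_T(\hat\theta)\le S_T(\theta_0)$, the norm $\|\hat\Delta\|$ is at most twice the norm of the projection of the error vector on the subspace of the fitted labeling. By Assumption 3, the squared norm of each such projection exceeds $x$ with conditional probability at most $Ce^{-cx}$. A union bound shows that, outside an event of probability $C2^{-J}$,
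$$\|\hat v\|\le2^j\quad\Longrightarrow\quad\|\hat\Delta\|^2\le Cj\qquad\text{for all }j\ge J. \tag{B.9}$$

*Lower bound.* For a cube $Q$ of Lemma A.1, put
$$\Delta_Q=\mu(\gamma_0+v_Q/T,\beta_0)-\mu(\theta_0),\qquad A_Q=\{|\Delta_Q|\ge c_1,\ \|X\|\le C_1\}\setminus E_Q .$$
We have $TE\Delta_Q^2\ge c2^j$ and $\Delta_Q^2\le CG\mathbf 1(T\tau\le2^j)$. Take $c_1$ small, $C_1$ large and the cubes fine. By Assumption 2(ii) and Lemma A.1, the complement of $A_Q$ then carries at most half of $E\Delta_Q^2$. Since $\Delta_Q$ is bounded on $A_Q$, we get $P(A_Q)\ge c2^j/T$.

Take $2j^2$ disjoint windows of length $\lfloor T/(2j^2)\rfloor$ in the sample. If $A_Q$ occurs fewer than $j^2$ times, it misses at least half of them. By Markov's inequality and Lemma B.1 with $\eta/2$, this has probability at most
$$C\big\{j^{-2}2^je^{-(1+\eta/2)\Psi(T)}\big\}^{-b}.$$
For $2^j\ge e^{(1+\eta)\Psi(T)}$, the bound is at most $Cj^{2b}2^{-cj}$, which is summable over the shells and their cubes.

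If $\hat v\in Q$ and $\|\hat\beta-\beta_0\|\le c_1/(2C_1)$, each occurrence of $A_Q$ adds at least $c_1^2/4$ to $\|\hat\Delta\|^2$. So $j^2$ occurrences contradict (B.9) once $J$ is large. Together with Proposition 3.1, this proves (i).

*Regression coefficients.* Let $s_T=T^{\alpha'}$ with $\alpha(r_\infty)<\alpha'<1$. By (i), $\|\hat v\|\le s_T$ with probability tending to one. Also $G_T(s_T)=O_p(s_T)$, and $\|\hat\Delta\|^2=O_p(\log T)$ by (B.9). The normal equations read
$$\sum_tX_t\mathbf 1(k_t(\hat\gamma)=k)(\varepsilon_t-\hat\Delta_t)=0 .$$
The terms with $T\tau_t\le s_T$ total $O_p(\sqrt{s_T\log T})=o_p(\sqrt T)$. For the part with $\hat\Delta_t$, this follows from the Cauchy–Schwarz inequality. For the part with $\varepsilon_t$, it follows from Assumption 3 and a union bound over at most $CT^d$ labelings.

All other terms have their true labels. Their Gram matrix is $T\{B_k+o_p(1)\}$, and their score differs from the full score under the true labels by $O_p(\sqrt{s_T})$. Hence $\sqrt T(\hat\beta-\beta_0)=\Xi_T+o_p(1)$. The summands of $\Xi_T$ are stationary, ergodic, square integrable martingale differences, so the central limit theorem of [1] gives (ii). ∎

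For the lower bound we use the Csáki–Fischer theorem ([5]; see also [2]). It states that for independent pairs $(\phi_\ell,\phi'_\ell)$, the maximal correlation between $(\phi_\ell)_\ell$ and $(\phi'_\ell)_\ell$ is the supremum of the maximal correlations within the pairs.

**Proof of Theorem 3.3.** *Step 1: construction.* If $r_\infty>0$, put $\varphi(y)=\alpha(r_\infty)$. Otherwise put $\varphi(y)=(1-\eta/2)r_{\lceil y\rceil}/\pi$. Let
$$F(y)=\exp\Big\{-\int_1^y\frac{\varphi(z)}z\,dz\Big\},\qquad \nu(k)=F(k)-F(k+1),\qquad s=\frac{1-\alpha(r_\infty)}2 .$$
Since $\Psi(T)\to\infty$, $\nu$ is a probability law on the positive integers.

Let $\Lambda$ be the stationary $\sigma$-finite law of a renewal set $\mathcal S\subset\mathbb Z$ with gap law $\nu$. That is, its restriction to $\{t\in\mathcal S\}$ is the probability law of the two-sided renewal set through $t$. It is invariant under reflection, and
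$$\Lambda(\ell_0^-=i)=F(i),\qquad \Lambda(\ell_0^-=i,\ \ell_1^+=j)=\nu(i+j-1).$$

Take a Poisson process of pairs $(x,\mathcal S)$, $x\in\mathbb R$, with intensity $\frac12dx\,\Lambda(d\mathcal S)$. Let $V_t$ be the $x$ of least modulus among the pairs with $t\in\mathcal S$. This sequence is stationary with standard Laplace marginals. By Karamata's theorem,
$$P\Big(\min_{1\le t\le T}|V_t|\le2\epsilon_T\Big)\le2\epsilon_T\sum_{k\le T}F(k)\le C\epsilon_TTF(T)\to0,$$
because $-\log F(T)\ge\{1-\eta/2-o(1)\}\Psi(T)$.

Outside this event, the samples generated by $g=0$ and $g=2\epsilon_T$ coincide. This gives the lower bound for all estimators. The criterion is then also constant in $g$ on $[-2\epsilon_T,2\epsilon_T]$, so the set of LSEs either contains this interval or avoids it. This gives the last assertion. It remains to bound $\rho(n)$.

*Step 2: reduction to one renewal set.* We show that
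$$\rho(n)\le h_n:=\sup_{i\ge1}\,i^sE_\Lambda\{(\ell_n^+)^{-s}\mid\ell_0^-=i\}. \tag{B.10}$$
Fix $J$, and keep only the pairs with $|x|\le J$ for which $\mathcal S$ meets $[-J,n+J]$. Their total intensity $\lambda_J$ is finite.

Let $f$ be a function of the past trace $(x,\mathcal S\cap[-J,0])$ and $f'$ a function of the future trace $(x,\mathcal S\cap[n,n+J])$. A trace with empty set is discarded, and the functions vanish there. Apply the Cauchy–Schwarz inequality with the weight $(\ell_0^-/\ell_n^+)^s$, as in Schur's test. The renewal property and reflection give
$$\int|ff'|\le\Big\{\int f^2\Big(\frac{\ell_0^-}{\ell_n^+}\Big)^s\Big\}^{1/2}\Big\{\int f'^2\Big(\frac{\ell_n^+}{\ell_0^-}\Big)^s\Big\}^{1/2}\le h_n\|f\|_2\|f'\|_2,$$
where the integrals are with respect to the intensity.

The Poisson process is the limit in total variation of $M$ independent draws, each nonempty with probability $\lambda_J/M$. For one draw, any functions of the two traces can be shifted to vanish on a discarded trace. They then satisfy
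$$|\mathrm{Cov}(f,f')|\le\frac{h_n+\lambda_J/M}M\|f\|_2\|f'\|_2,\qquad \mathrm{Var}\,f\ge\frac{1-\lambda_J/M}M\|f\|_2^2,$$
and likewise for $\mathrm{Var}\,f'$. By the Csáki–Fischer theorem, the past and future traces of all $M$ draws have maximal correlation at most $(h_n+\lambda_J/M)/(1-\lambda_J/M)$.

Let $M\to\infty$ for bounded functions, and then $J\to\infty$ using martingale convergence. This bounds the coefficient of $(V_t)$ by $h_n$. By the same theorem, adjoining the independent errors does not increase it. So (B.10) holds.

*Step 3: the bound on $h_n$.* Writing $\nu(i+j-1)$ as an integral of $-F'$, we have
$$E_\Lambda\{(\ell_1^+)^{-s}\mid\ell_0^-=i\}\le\frac1{F(i)}\int_i^\infty\frac{\varphi(y)F(y)}y\,(y-i)^{-s}\,dy. \tag{B.11}$$
If $r_\infty>0$, then $F(y)=y^{-\alpha(r_\infty)}$, and by (3.2) the right side equals $r_\infty i^{-s}$. Hence $\rho(n)\le\rho(1)\le r_\infty\le r_n$ for every $n$.

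Now let $r_\infty=0$, so that $s=1/2$, and put $\psi(i)=\varphi(i)i^{-1/2}$. The right side of (B.11) is at most $\pi\psi(i)$. Conditioning at time $n-1$ gives
$$E_\Lambda\{(\ell_n^+)^{-1/2}\mid\ell_0^-=i\}\le\pi E_\Lambda\{\psi(\ell_{n-1}^-)\mid\ell_0^-=i\}. \tag{B.12}$$

Let $p_l$ be the probability of a renewal $l$ steps after a given one. Then $(1-z)\sum_lp_lz^l$ is the reciprocal of $\sum_{k\ge0}F(k+1)z^k$. Kaluza's theorem [13] states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. As $F$ is log-convex, $(p_l)$ is nonincreasing. The identity $\sum_{k=1}^mp_{m-k}F(k)=1$ then gives $p_{m-1}\le1/\{mF(m)\}$. Splitting at $k=m/2$ and using Karamata's theorem,
$$\sum_{k=1}^mp_{m-k}F(k)\psi(k)\le\frac2{mF(m)}\sum_{k\le m/2}F(k)\psi(k)+C\psi(m)\le C\psi(m).$$
Consequently, given $\ell_1^+=j<n$, the mean of $\psi(\ell_{n-1}^-)$ is at most $C\psi(n-j)$.

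Given $\ell_0^-=i$, the event $\ell_1^+=j$ has probability at most $\varphi(i+j-1)/(i+j-1)$. Separate the cases $j\ge n$, $j\le n/2$ and $n/2<j<n$. The expectation on the right of (B.12) is then at most
$$\psi(i+n-1)+C\psi(n)\min\Big\{1,\frac{n\varphi(i)}i\Big\}+C\,\frac{\varphi(n)}{i+n}\,n\psi(n).$$
After multiplication by $i^{1/2}/\varphi(n)$, the three terms are at most $1$, $C\min\{i/n,\varphi(i)\}^{1/2}$ and $C\varphi(n)$. The last two tend to zero uniformly in $i$. Therefore $h_n\le\{1+o(1)\}\pi\varphi(n)\le r_n$ for large $n$. ∎

### C. Asymptotic distributions

In this section (3.1) and Assumptions 1, 2 and 4 hold, and constants may depend on $R$. Every argument remains valid along a subsequence of $T$. Put
$$N_T^R=\sum_{t=1}^T\mathbf 1(T\tau_t\le R)\,\delta_{\zeta_{T,t}} .$$

**Lemma C.1.** *The measure $\Pi_R$ and the process $N$ of Section 3.3 exist, and $(\Xi_T,N_T^R)\to_d(\Xi,N^R)$ with independent components. For each fixed $v$, almost surely no hyperplane of $N$ passes through the corresponding $v_i$. Almost surely, every point of $N$ has $\xi_{k(\zeta,0)}=0$.*

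*Proof.* Let $A_t=\{T\tau_t\le R\}$, so that $P(A_t)\le C/T$. For $m<m'$, (A.4) bounds the total variation distance between $\Pi_{T,m,R}$ and $\Pi_{T,m',R}$ by $C(\bar\rho_m+m'/T)$. Hence $(\Pi_{m,R})_m$ is Cauchy in total variation.

Fix a vector $b$ and a bounded continuous $f\ge0$. Write $\omega f=\int f\,d\omega$ and
$$\phi=\int\frac{1-e^{-\omega f}}{|\omega|}\,\Pi_R(d\omega).$$
For fixed $h$, take $h$ blocks of length $\lfloor T/h\rfloor-\lfloor\sqrt T\rfloor$, separated by gaps of length $\lfloor\sqrt T\rfloor$. By Lemma A.2 and the bound on $P(A_t)$, the omitted times contribute $o_p(1)$ to $b^\top\Xi_T$ and to $N_T^Rf$. Let $\Xi_I$ and $f_I$ be the contributions of one block $I$, and let $N_I=\sum_{t\in I}\mathbf 1_{A_t}$. Since $\rho(n)\to0$,
$$Ee^{\mathrm ib^\top\Xi_T-N_T^Rf}=\big(Ee^{\mathrm i\Xi_I-f_I}\big)^h+o(1). \tag{C.1}$$

Write $1-e^{-f_I}=\sum_{t\in I}\mathbf 1_{A_t}(1-e^{-f_I})/N_I$. In the $t$th term, $I$ can be replaced by the window $[t-m,t+m]$, unless $t$ is within $m$ of an end of $I$ or some $A_s$ occurs with $s\in I$ and $|s-t|>m$. By (A.4), the expected total error is at most $Cm/T+Ch^{-1}(\bar\rho_m+h^{-1})$. Letting $T\to\infty$ and then $m\to\infty$,
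$$\limsup_T|E(1-e^{-f_I})-\phi/h|\le C/h^2 .$$

Moreover $\Xi_I\to_dN(0,b^\top\Sigma b/h)$, and
$$|E(e^{\mathrm i\Xi_I}-1)(e^{-f_I}-1)|\le h^{-1/4}P(N_I>0)+2P(|\Xi_I|>h^{-1/4}).$$
The upper limit in $T$ of the right side is $o(1/h)$. Letting $h\to\infty$ in (C.1), we find that its left side converges to $\exp(-b^\top\Sigma b/2-\phi)$. This is the product of the characteristic function of $\Xi$ and the Laplace functional of $N^R$, so the joint convergence follows.

If $f$ vanishes on $\{\tau\ge R\}$, then $N_T^Rf=N_T^{R'}f$ for $R'>R$. The laws of the restrictions are therefore consistent, and $N$ exists by Kolmogorov's extension theorem.

For an open set $O$ we have $EN^R(O)\le\liminf_TTP(\zeta_{T,0}\in O)$. For $O=\{|a_i+u_i^\top v_i|<s\}$, this is at most $Cs$ by (A.3). Letting $s\to0$ proves the assertion on hyperplanes, and $v=0$ shows that no $a_i$ vanishes. Finally, the set on which all $a_i\ne0$ and $\xi_{k(\zeta,0)}\ne0$ is open and contains no $\zeta_{T,t}$. ∎

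Consider the pairs $(Ta_{i,t},u_{i,t})$ with $1\le t\le T$ and $T|a_{i,t}|\le R$, with the distance used in Assumption 5(i). Let $\mathrm{sep}_T$ be the smallest positive distance between two pairs with the same $i$, capped at $1$.

**Lemma C.2.** *Under Assumption 5(i), $1/\mathrm{sep}_T=O_p(1)$.*

*Proof.* Take a maximal $\eta$-separated set in the space of pairs, and the balls $B$ of radius $2\eta$ about its points. They overlap boundedly, so $\sum_BTP(B)\le C$. Two pairs within $\eta$ of each other lie in a common ball.

If $B$ has center $(a,u)$, every hyperplane from $B$ passes within $C\eta$ of the point $-au$. So $TP(B)\le C\eta$ by (A.3). By (A.4), the expected number of pairs of times more than $m$ apart that fall in a common ball is at most $C(\bar\rho_m+\eta)$. Assumption 5(i) handles the lags up to $m$. Let $T\to\infty$, then $\eta\to0$, then $m\to\infty$. ∎

**Proof of Theorem 3.4.** *Step 1: stability of the cells.* Fix $R$. By Lemmas C.1–C.2 and Skorokhod's theorem, any subsequence has a further subsequence, and a coupling, on which almost surely $\Xi_T\to\Xi$, the points of $N_T^R$ converge one by one to those of $N^R$, and $\liminf\mathrm{sep}_T>0$.

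The *pattern* of $v$ is the list of indicators $\mathbf 1(a_i+u_i^\top v_i>0)$ over all points and all $i$. For a pattern $\chi$, let $O_\chi$ be the open set of $v$ that have pattern $\chi$ under $N^R$ and lie on none of its hyperplanes. Then:

(a) Each $v\in O_\chi$ has pattern $\chi$ under $N_T^R$ for large $T$.

(b) If $v_T\to v$ with $\|v\|<R$, and $v_T$ has pattern $\chi$ under $N_T^R$ for infinitely many $T$, then $v\in\overline{O_\chi}$. The same holds if $\|v\|<R$ and $v$ has pattern $\chi$ under $N^R$.

Statement (a) is immediate. For (b), the limiting affine functions that do not vanish at $v$ already have the signs prescribed by $\chi$. Those that vanish have $|a_i|<R$. If two of these have the same pair $(a_i,u_i)$, they coincide for large $T$ because $\liminf\mathrm{sep}_T>0$, and so $\chi$ prescribes the same sign for both. The distinct ones have independent normals by Assumption 5(ii). An arbitrarily small move of $v$ therefore gives them all their prescribed signs strictly.

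*Step 2: growth of $D$.* Given $\eta>0$, choose $M_0$ so that (B.2) with $M=M_0$ has probability at least $1-\eta$. In the coupling, with probability at least $1-\eta$, the bound $D_T(v)\ge c\|v\|$ holds on $M_0\le\|v\|<R$ for infinitely many $T$. By (a) it passes to $D$ off the hyperplanes, and by (b) to all $v$ with $M_0<\|v\|<R$. Letting $R\to\infty$,
$$P\big(D(v)\ge c\|v\|\text{ for all }\|v\|>M_0\big)\ge1-\eta .$$
Now $D(0)=0$, and $D$ takes finitely many values on bounded sets. So $\mathcal G_D$ is almost surely nonempty and bounded. By (b), it has nonempty interior.

*Step 3: the minimizers of $D_T$.* Choose $M>M_0$ so large that all LSEs have $\|\hat v\|\le M$ with probability at least $1-\eta$ for large $T$, and take $R>M$. Let $\mathcal V_T$ be the set of minimizers of $D_T$ on $\{\|v\|\le M\}$. Work on the event that $D>0$ on $M_0<\|v\|<R$.

By Assumption 5(iii), a single labeling of the points minimizes $D$ on $\{\|v\|<R\}$. Let $O^*$ be the union of the sets $O_\chi\cap\{\|v\|<R\}$ that produce this labeling. It is nonempty and lies in $\{\|v\|\le M_0\}$.

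There are finitely many patterns. By (b), for large $T$, every labeling that $N_T^R$ produces on $\{\|v\|\le M\}$ is also produced by $N^R$ on $\{\|v\|<R\}$. By (a), the optimal labeling is among them. The total loss of each labeling converges. Hence for large $T$ the same labeling minimizes $D_T$, and its margin over the others is bounded away from zero.

By (a) and (b) again, $\overline{\mathcal V_T}\to\overline{O^*}$ in the Hausdorff metric, and $\mathbf 1_{\mathcal V_T}\to\mathbf 1_{O^*}$ almost everywhere. So the centroids converge. The set of minimizers of $D$ on $\{\|v\|<R\}$ has the same closure and centroid as $O^*$. By Step 2, it equals $\mathcal G_D$ with probability at least $1-\eta$.

*Step 4: the effect of estimating $\beta$.* Let $\hat\beta(v)$ minimize $S_T(\gamma_0+v/T,\cdot)$, and put
$$\tilde D_T(v)=S_T(\gamma_0+v/T,\hat\beta(v))-S_T(\gamma_0,\hat\beta(0)).$$
By (A.1), $\hat\beta(v)\to\beta_0$ uniformly on $\|v\|\le M$. Use (A.2) at $\hat\beta(0)$ for an upper bound and at $\hat\beta(v)$ for a lower bound. This gives
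$$\sup_{\|v\|\le M}|\tilde D_T(v)-D_T(v)|=o_p(1).$$
The function $\tilde D_T$ depends on $v$ only through the labeling, and its minimizers form $T(\hat{\mathcal G}-\gamma_0)$. The margin in Step 3 therefore yields
$$\limsup_TP\big(T(\hat{\mathcal G}-\gamma_0)\ne\mathcal V_T\big)\le2\eta .$$
Since $\eta$ and the initial subsequence were arbitrary, the theorem follows from Step 3, Lemma C.1 and the expansion of $\hat\beta$ in Theorem 3.1. ∎

**Proof of Corollary 3.1.** (i) For $i\ne j$, consider the clusters that contain a point with $|a_i|<R$ and a point, possibly the same, with $|a_j|<R$. They form an open set, whose mass under $\Pi_{T,m,R}$ tends to zero by (3.5). Its mass under $\Pi_R$ is therefore zero.

On $\{\|v\|<R\}$, the contribution of each cluster thus depends on only one $v_i$. Disjoint parts of a Poisson process are independent, so $D=\sum_iD_i$ with independent terms. Hence $\mathcal G_D$ is a product of independent sets, and its centroid has independent components.

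(ii) Any subsequence has a further subsequence along which Assumption 4 holds. By (3.5), every cluster is then a single point with exactly one finite $a_i$, so $N$ is Poisson. Substitute $q=Tq_i$ and use dominated convergence on $|q|\le R\|U_i\|$. This identifies the intensity of the hyperplanes and their losses, and shows that $D$ has the stated law.

It remains to check Assumption 5. Part (i) follows from (3.5). If part (ii) failed, some hyperplane would contain the nonempty intersection of finitely many others, and hence the point of that intersection nearest the origin. Given their number, the points of $N^R$ are independent, so this has probability zero by Lemma C.1. Given the hyperplanes, the losses are independent and atomless, which gives part (iii).

Theorem 3.4 therefore applies along the subsequence. Its limit does not depend on the subsequence, so the whole sequence converges. ∎
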